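# A Hybrid Proximal Method for Highly Smooth Convex–Concave Problems That Approaches the Complexity of Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study composite saddle point problems whose smooth part $f$ is convex–concave on the whole space and is accessed through its derivatives up to order $j\ge2$. Let $p$ be the least odd integer with $p\ge j$, and let $s\ge p$. Given bounds on the distance to a solution and on the derivatives of orders $2$, $p+1$ and $s+1$ in a suitable ball, we reach residual $\varepsilon$ with $O(\varepsilon^{-e}\log^2(1/\varepsilon))$ oracle calls, independently of the dimension, where $e=\frac{2}{3p+1}\cdot\frac{3s+1}{3s-1}$. For $s>p$, this is smaller than the optimal exponent $2/(3p-1)$ for monotone inclusions with smoothness of order $p$. As $s\to\infty$, it tends to the exponent $2/(3p+1)$ of convex minimization. The limit is attained for polynomials of fixed degree, and no deterministic method improves on it in high dimension. In particular, Newton steps solve polynomial saddle point problems with $\tilde O(\varepsilon^{-1/5})$ Hessians, whereas deterministic methods need $\Omega(\varepsilon^{-1/4})$ Jacobians for general monotone cubic equations. The proof rests on an inequality showing that a smooth convex–concave function is controlled, up to a bilinear term and a Taylor remainder, by a separable convex function.

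**Mathematics Subject Classifications (2020):** 90C47, 90C25, 47H05, 65K15, 68Q25.

**Key words:** saddle point problem, hybrid proximal extragradient method, Newton method, acceleration, oracle complexity.

## 1. Introduction

Our subject is the saddle point problem
$$\min_{x_1}\max_{x_2}\; f(x_1,x_2)+\psi_1(x_1)-\psi_2(x_2) \tag{1.1}$$
on $\mathcal H=\mathbb R^{n_1}\times\mathbb R^{n_2}$. The function $f$ is smooth, convex in $x_1$ and concave in $x_2$ on all of $\mathcal H$. The functions $\psi_1,\psi_2$ are proper, closed, convex and known. Put $F=(\nabla_1f,-\nabla_2f)$ and $\psi(x)=\psi_1(x_1)+\psi_2(x_2)$. Then (1.1) is the maximal monotone inclusion
$$0\in T(x):=F(x)+\partial\psi(x).$$
An *oracle of order $j$* returns $f$ and its derivatives up to order $j$ at a given point. We count the calls needed to find $y$ and $v\in T(y)$ with $\|v\|\le\varepsilon$, and we seek bounds that do not depend on the dimension. *Smoothness of order $p$* means that $\nabla^{p+1}f$ is bounded.

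Solodov and Svaiter [15] showed that an extragradient step makes rough solutions of proximal subproblems sufficient for convergence. In [15, Section 5.2] they observed that one Newton step can supply such a solution. This raises the question of how fast a method assembled from Newton steps and extragradient corrections can be.

The question has been answered separately for two classes of problems. For convex minimization, the accelerated hybrid method of Monteiro and Svaiter [11] led to the optimal complexity $\varepsilon^{-2/(3p+1)}$ when oracle and smoothness both have order $p$ [3, 9]. For monotone inclusions, the line of work that began with [10] has arrived at the optimal complexity $\varepsilon^{-2/(3p-1)}$ [7, 18, 19]. These general methods also improved on those designed for saddle point problems, such as [4].

When the problem is smoother than the order of the oracle, further gains are possible. Nesterov [14] found that Hessians suffice to implement third-order methods for convex functions. See [8] for the near-optimal rate and [21] for higher orders. Second-order methods for monotone equations under higher smoothness are the subject of [20], and work cited there reports the third-order exponent $1/4$ with Jacobians only. Thus the exponent for Newton-type methods stands at $1/5$ for minimization and, to our knowledge, at $1/4$ for saddle points.

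For first-order methods, the gap between minimization and saddle points is already present for quadratic functions [17]. We show that for oracles of order $j\ge2$ it closes as smoothness increases. Let
$$p=2\lfloor j/2\rfloor+1,\qquad s\ge p. \tag{1.2}$$
Suppose that $\nabla^2f$, $\nabla^{p+1}f$ and $\nabla^{s+1}f$ have known bounds on a sufficiently large ball around the starting point. Up to a squared logarithm, we obtain the exponent
$$\frac{2}{3p+1}\cdot\frac{3s+1}{3s-1}. \tag{1.3}$$
For a Hessian oracle and $s=3,4,5,\dots$, its values are $1/4,\ 13/55,\ 8/35,\dots$, with limit $1/5$. For polynomials of fixed degree we obtain the limiting exponent itself, which is optimal among deterministic methods. The saddle structure is needed here: for general monotone cubic maps, deterministic Jacobian methods cannot go below $1/4$.

The main new ingredient is Lemma 2.2. Subtract from $f$ its affine and bilinear Taylor terms at a point. Up to a constant factor and a high-order remainder, what is left is bounded by the sum of the two partial Bregman distances of $f$. This sum is convex, and its derivatives are available from the oracle. Using it as a preconditioner, we reduce a local saddle point problem to a bounded number of problems with bilinear coupling. Those can be accelerated.

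The algorithmic components have known origins. The outer loop is the anchored scheme of Jiang and Yoon [7], run with prescribed stepsizes in the spirit of [9, 19]. Continuation in the proximal parameter is related to [2]. The preconditioned loop is a form of dual averaging [12, 16], and its repeated recentering resembles iterative refinement [1]. The accelerated loop follows [11], with the bilinear term treated implicitly as in [6].

Section 2 proves the structural inequality and defines the accuracy required of local solutions. Section 3 states the method and the main theorems. The upper bound is proved in Section 4 and the lower bounds in Section 5.

## 2. Partial Bregman Distances and the Accuracy of Local Solutions

Throughout, $p$ and $s$ are as in (1.2), so $s\ge p\ge3$, and $f\in C^{s+1}$. The letter $C$ denotes positive constants that depend only on $s$ and may change from line to line. A bound holds *near $x$* if it holds on the ball of radius $C$ about $x$, for a sufficiently large $C$.

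For $x,y,h\in\mathcal H$, define
$$\begin{aligned}
Q(x,y)&=\langle F(x)-F(y),x-y\rangle,\\
g_x(h)&=f(x+h)-f(x)-\langle\nabla f(x),h\rangle-\langle h_1,\nabla^2_{12}f(x)h_2\rangle,\\
\Phi_x(h)&=g_x(h_1,0)-g_x(0,h_2).
\end{aligned}$$
The function $g_x$ is convex–concave. The function $\Phi_x$ is the sum of a nonnegative convex function of $h_1$ and a nonnegative convex function of $h_2$. It satisfies
$$\Phi_x(y-x)=f(y_1,x_2)-f(x_1,y_2)-\langle F(x),y-x\rangle, \tag{2.1}$$
so its derivatives at a point cost two oracle calls.

Let $G_x=(\nabla_1g_x,-\nabla_2g_x)$, and let $A_x$ be the skew-symmetric part of $\nabla F(x)$. Then
$$F(x+h)=F(x)+A_xh+G_x(h),\qquad Q(x+h,x+u)=\langle G_x(h)-G_x(u),h-u\rangle. \tag{2.2}$$
Concavity gives $g_x(h_1,0)\le g_x(h)-\langle\nabla_2g_x(h),h_2\rangle$, and convexity gives $g_x(0,h_2)\ge g_x(h)-\langle\nabla_1g_x(h),h_1\rangle$. Hence
$$0\le\Phi_x(h)\le Q(x+h,x). \tag{2.3}$$

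We call $f$ *separable* if $f(x)=\varphi_1(x_1)-\varphi_2(x_2)+\langle x_1,Bx_2\rangle$ with $\varphi_1,\varphi_2$ convex. In that case $G_x=\nabla\Phi_x$. Even polynomials need not be separable, as the convex–concave function $x_1^6-x_1^4x_2^2+x_1^2x_2^4-x_2^6$ shows. We shall prove that $\Phi_x$ nevertheless controls $G_x$.

LEMMA 2.1. *Let $t\ge1$ and $d\in\{1,2\}$. Let $\gamma$ be a $C^{s+1}$ function on $[-t,t]^d$ whose partial derivatives of order $s+1$ are bounded by $E$. If $|\gamma|\le S$ on $[0,1]^d$, then $\gamma$ and its partial derivatives up to order $s+1$ are bounded by $Ct^{s+1}(S+E)$ on $[-t,t]^d$.*

*Proof.* The Taylor polynomial of degree $s$ at the origin is bounded by $S+CE$ on $[0,1]^d$. By equivalence of norms on polynomials of this degree, its coefficients are bounded by $C(S+E)$. Taylor's formula for $\gamma$ and its derivatives gives the result. □

LEMMA 2.2. *Let $\|\nabla^{s+1}f\|\le M$ on the ball of radius $2\rho$ about $x$, and put $E=M\rho^{s+1}$. If $\|h\|,\|u\|\le\rho$, then*
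$$|g_x(h)|\le C(\Phi_x(h)+E), \tag{2.4}$$
$$|\langle G_x(h),u\rangle|\le C(\Phi_x(h)+\Phi_x(u)+E), \tag{2.5}$$
$$Q(x+h,x+u)\le C_0(\Phi_x(h)+\Phi_x(u)+E), \tag{2.6}$$
*where $C_0\ge1$ depends only on $s$.*

*Proof.* We prove (2.4) for all $\|h\|\le2\rho$. Put
$$\gamma(a,b)=g_x(ah_1,bh_2),\qquad S=\max_{[-1,1]^2}|\gamma|,\qquad P=\Phi_x(h)+E.$$
For $a\in[0,1]$ we have $0\le\gamma(a,0)\le\Phi_x(h)$. By Lemma 2.1, $\gamma(a,0)$ and $\gamma_{aa}(a,0)$ are at most $CP$ for $|a|\le1$. Since $s+1\ge4$, the same lemma gives $|\gamma_{aabb}|\le C(S+E)$ on the square.

We now use the nonnegativity of $\gamma_{aa}$, as in Glaeser's inequality [5]. For $0<t\le1$,
$$0\le\gamma_{aa}(a,\pm t)\le CP\pm t\,\gamma_{aab}(a,0)+Ct^2(S+E).$$
Thus $|\gamma_{aab}(a,0)|\le C(P/t+tS)$. The definition of $g_x$ gives $\gamma_b(0,0)=\gamma_{ab}(0,0)=0$. Integrating twice in $a$, we get the same bound for $|\gamma_b(a,0)|$. Concavity in $b$ yields
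$$\gamma(a,b)\le\gamma(a,0)+b\,\gamma_b(a,0)\le C(P/t+tS).$$
The argument also applies to the convex–concave function $(b,a)\mapsto-\gamma(a,b)$. Therefore $S\le C(P/t+tS)$. Taking $Ct=1/2$ proves (2.4).

Next let $u'$ be $(u_1,0)$ or $(0,u_2)$. Since $g_x$ is convex or concave in the direction $u'$,
$$|\langle G_x(h),u'\rangle|\le|g_x(h)|+\max_\pm|g_x(h\pm u')|.$$
By convexity, Lemma 2.1 and the inequality $\Phi_x(u')\le\Phi_x(u)$,
$$\Phi_x(h\pm u')\le\tfrac12\Phi_x(2h)+\tfrac12\Phi_x(\pm2u')\le C(\Phi_x(h)+\Phi_x(u)+E).$$
Together with (2.4), this proves (2.5). Finally, (2.6) follows from (2.2) and (2.5). □

Both lemmas also hold with $p$ in place of $s$. We take $C_0$ large enough for both orders and set $C_1=4C_0$.

DEFINITION 2.3. Problem (1.1) is *normalized* if $f$ is $1$-strongly convex in $x_1$ and $1$-strongly concave in $x_2$. Let $\bar x$ be its solution. A *corrector* is a procedure that, given $x$ with $Q(x,\bar x)\le C_1$, returns $x^+$ with $Q(x^+,\bar x)\le1$.

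Correctors will be applied to the proximal subproblems
$$0\in T(y)+\mu(y-w). \tag{2.7}$$
Write $y^\mu$ for the solution of (2.7). This is a problem of the form (1.1), with $f$ and $Q$ replaced by
$$f^\mu(y)=f(y)+\tfrac\mu2\|y_1-w_1\|^2-\tfrac\mu2\|y_2-w_2\|^2,\qquad Q^\mu(y,z)=Q(y,z)+\mu\|y-z\|^2.$$
To *correct $y$ at scale $(\mu,\rho)$* means to apply a corrector, at the point $y/\rho$, to the normalized problem with data $f^\mu(\rho\,\cdot)/(\mu\rho^2)$ and $\psi(\rho\,\cdot)/(\mu\rho^2)$, and then to scale back. This improves the bound $Q^\mu(y,y^\mu)\le C_1\mu\rho^2$ to $Q^\mu(y,y^\mu)\le\mu\rho^2$.

If $K,L,M$ bound the derivatives of $f$ of orders $2$, $p+1$, $s+1$, the corresponding bounds after rescaling are
$$1+K/\mu,\qquad L\rho^{p-1}/\mu,\qquad M\rho^{s-1}/\mu. \tag{2.8}$$
We always have $\rho\le1$, so bounds that hold near a point still do so after rescaling.

## 3. The Accelerated Hybrid Proximal Method

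Suppose that (1.1) has a solution $x^*$ with $\|x^*-x^0\|\le D$, and that
$$\|\nabla^2f(x)\|\le K,\quad\|\nabla^{p+1}f(x)\|\le L,\quad\|\nabla^{s+1}f(x)\|\le M\qquad\text{for }\|x-x^0\|\le\Gamma D. \tag{3.1}$$
The constant $\Gamma$ and the constants $\theta_1,\theta_2,\eta,\tau,m,C_2$ below depend only on $s$. They are fixed in Section 4.

In describing and analysing the method, we translate and rescale so that $x^0=0$ and $D=\varepsilon=1$. The numbers $K,L,M$ then stand for $KD/\varepsilon$, $LD^p/\varepsilon$ and $MD^s/\varepsilon$. Inside a procedure, they denote the bounds for the problem to which that procedure is applied.

ALGORITHM 3.1 (Anchored outer loop).

*Initialization:* Put $\beta=(3s-1)/2$, $N=1+\lfloor M^{1/\beta}\rfloor$, $y^0=v^0=0$, and
$$a_k=3(k/N)^\beta,\qquad c_k=a_{k+1}-a_k,\qquad\alpha_k=c_k/a_{k+1}.$$

*Iteration:* For $k=0,\dots,N-1$, put $w^k=(1-\alpha_k)(y^k-c_kv^k)$. Apply Procedure 3.2 to the operator $T-(1-\alpha_k)v^k$, with Procedure 3.3 as corrector and
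$$(w,\lambda,R,\delta)=\big(w^k,\ 1/c_k,\ \theta_1(k+1)^{-3/2},\ \alpha_k/\sqrt N\big).$$
This gives $y^{k+1}$ and $v^{k+1}\in T(y^{k+1})$ such that
$$r^k:=c_k\big(v^{k+1}-(1-\alpha_k)v^k\big)+y^{k+1}-w^k\quad\text{satisfies}\quad\|r^k\|\le\alpha_k/\sqrt N. \tag{3.2}$$

*Output:* $(y^N,v^N)$.

PROCEDURE 3.2 (Continuation). The input consists of $w$, $\lambda>0$, $R,\delta\in(0,1]$ and a corrector.

1. Put $\mu=\lambda+K(1+2C_2/R)$ and $y=\operatorname{prox}_{\psi/\mu}(w-F(w)/\mu)$.
2. While $\mu>\lambda$, put $\hat d=\|y-w\|+R$, replace $\mu$ by $\max\{\lambda,\mu/(1+R/\hat d)\}$, and correct $y$ at scale $(\mu,R)$.
3. Put $\rho=R$. While $(1+K/\lambda)^2\rho>\delta$, halve $\rho$ and correct $y$ at scale $(\lambda,\rho)$.
4. Return $y'=\operatorname{prox}_{\psi/\lambda}(w-F(y)/\lambda)$ and $v=F(y')-F(y)+\lambda(w-y')$.

PROCEDURE 3.3 (Corrector for a general normalized problem). Given $x$, put $h^0=\pi^0=0$. For $i=0,\dots,m-1$, apply Procedure 3.4 with $\Lambda=1+L$ and
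$$\Phi=\Phi_x,\qquad\chi=(i+1)\eta\,\psi(x+\cdot),\qquad A=\eta A_x,\qquad\ell=\eta\big(F(x)+G_x(h^i)\big)-\pi^i.$$
Call its output $(h^{i+1},\pi^{i+1})$. Return $x^+=x+\frac1m\sum_{i<m}h^i$.

The last procedure approximately solves the separable problem
$$0\in\nabla\Phi(y)+\partial\chi(y)+Ay+\ell. \tag{3.3}$$
Its sequences are local to it.

PROCEDURE 3.4 (Accelerated extragradient loop). Put $n=\lceil\Lambda^{2/(3p+1)}\rceil$, $h^0=z^0=0$, and
$$a_k=\tau^{-1}(k/n)^{(3p+1)/2},\qquad c_k=a_{k+1}-a_k,\qquad\alpha_k=c_k/a_{k+1}.$$
For $k=0,\dots,n-1$, do the following.

1. Define $T_k(z)=\nabla\Phi((1-\alpha_k)h^k+\alpha_kz)+\partial\chi(z)+Az+\ell$. Apply Procedure 3.2 to $T_k$, with the corrector of Lemma 4.2 and
$$(w,\lambda,R,\delta)=\big(z^k,\ 1/c_k,\ \theta_2(k+1)^{-1/2},\ n^{-1/2}\big).$$
This gives $\tilde z^k$ and $v^k\in T_k(\tilde z^k)$ with $\|c_kv^k+\tilde z^k-z^k\|\le n^{-1/2}$.
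2. Put $z^{k+1}=z^k-c_kv^k$ and $h^{k+1}=(1-\alpha_k)h^k+\alpha_k\tilde z^k$.

Return $h=h^n$ and $\pi=-\ell-Ah^n$.

The update of $z^k$ is the extragradient step of [15]. When $p=3$, the corrector of Lemma 4.2 is a single Newton step.

THEOREM 3.1. *Let $j\ge2$, and let $p,s$ satisfy (1.2). There are constants $\Gamma$ and $C$, depending only on $s$, with the following property. Suppose that $f\in C^{s+1}$ is convex–concave on $\mathcal H$, that (1.1) has a solution within distance $D$ of $x^0$, and that (3.1) holds. Given $D,K,L,M,\varepsilon$, Algorithm 3.1 returns $y$ and $v\in T(y)$ with $\|v\|\le\varepsilon$ after at most*
$$C\left[N+\Big(\frac{NLD^p}{\varepsilon}\Big)^{2/(3p+1)}\right]\log^2\Big(2+\frac{KD+LD^p+MD^s}{\varepsilon}\Big)$$
*calls to the oracle of order $j$, where $N=1+\lfloor(MD^s/\varepsilon)^{2/(3s-1)}\rfloor$.*

*For $j=2$, the only subproblems are proximal steps for $\psi$ and strongly monotone inclusions with an affine single-valued part. Their number obeys the same bound. If $\psi=0$, the latter are linear systems.*

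For fixed $D,K,L,M$, the exponent in this bound is (1.3). Thus, for $f\in C^\infty$, every exponent above $2/(3p+1)$ is attainable, with a constant that involves bounds on finitely many derivatives but not the dimension. For a polynomial of degree at most $s$ we have $M=0$ and $N=1$, and the bound becomes $\tilde O(1+(LD^p/\varepsilon)^{2/(3p+1)})$.

THEOREM 3.2. *Let $L,D>0$. Consider a deterministic method that makes $k\ge1$ oracle calls in $\mathbb R^{2k+2}$ and outputs a point $x$. Below, $c>0$ depends only on $p$.*

(a) *If the oracle has order $j$, there is a convex polynomial $f$ of degree $p+1$, with $\|\nabla^{p+1}f\|\le L$ and a minimizer of norm at most $D$, for which $\|\nabla f(x)\|\ge cLD^pk^{-(3p+1)/2}$.*

(b) *If the oracle returns the value and the Jacobian of a map $F$, there is a monotone polynomial map $F$ of degree three, with $\|\nabla^3F\|\le L$ and a zero of norm at most $D$, for which $\|F(x)\|\ge cLD^3k^{-4}$.*

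A convex function is a saddle function that does not depend on $x_2$. Part (a), which uses a standard example, therefore shows that the limiting exponent in Theorem 3.1 is optimal. Part (b) shows that the case $j=2$ does not extend to general monotone operators.

## 4. Convergence Analysis

We treat the procedures first and the outer loop last.

LEMMA 4.1. *Let $d=\|y^\lambda-w\|\le C_2$. Suppose that near $w$ we have $\|\nabla^2f\|\le K$ and $\|\nabla^{q+1}f\|\le\lambda R^{1-q}$, where $q=p$ or $q=s$. Suppose that the corrector is valid near $w$ at all scales $\mu\ge\lambda$, $\rho\le R$. Then Procedure 3.2 returns $v\in T(y')$ with $\|v+\lambda(y'-w)\|\le\lambda\delta$. It makes at most*
$$C\Big(1+\frac dR\Big)\log\frac{2+K/\lambda}{R\delta}$$
*corrections and three further oracle calls. Its iterates stay within distance $C$ of $w$.*

*Proof.* For $\mu>\mu'$, monotonicity of $\partial\psi$ gives
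$$Q^{\mu'}(y^\mu,y^{\mu'})\le(\mu-\mu')\langle y^\mu-w,\ y^{\mu'}-y^\mu\rangle. \tag{4.1}$$
The inner product is therefore nonnegative. It follows that $\|y^\mu-w\|\le d$ for every $\mu\ge\lambda$.

We claim that $Q^\mu(y,y^\mu)\le\mu R^2$ after Step 1 and after each pass through Step 2. Since $y^\mu=\operatorname{prox}_{\psi/\mu}(w-F(y^\mu)/\mu)$, Step 1 gives $\|y-y^\mu\|\le Kd/\mu\le R/2$. As $K\le\mu$, the claim holds initially.

Assume the claim at $\mu$, and let $\mu'$ be the next value. Then $\|y-y^\mu\|\le R$, so
$$\|y^\mu-w\|\le\hat d\le d+2R,\qquad\mu-\mu'\le\mu'R/\hat d\le\mu'.$$
The right side of (4.1) is at most $\mu'R\|y^{\mu'}-y^\mu\|$. Hence $\|y^{\mu'}-y^\mu\|\le R$ and $Q^{\mu'}(y^\mu,y^{\mu'})\le\mu'R^2$. Also $Q^{\mu'}(y,y^\mu)\le2\mu'R^2$. Applying (2.6) and (2.3) to $f^{\mu'}$ at $y^\mu$, we obtain
$$Q^{\mu'}(y,y^{\mu'})\le C_0(2\mu'R^2+\mu'R^2+\lambda R^2)\le C_1\mu'R^2.$$
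The correction restores the claim. Each pass, except possibly the last, divides $\mu$ by at least $1+R/(d+2R)$, which bounds the number of passes.

Since $C_1\ge4$, Step 3 maintains $Q^\lambda(y,y^\lambda)\le\lambda\rho^2$. At its end $\|y-y^\lambda\|\le\rho$, and so $\|y'-y^\lambda\|\le K\rho/\lambda$. The definition of the proximal map gives $v\in T(y')$, and
$$\|v+\lambda(y'-w)\|=\|F(y')-F(y)\|\le K(1+K/\lambda)\rho\le\lambda\delta.$$
This completes the proof. □

By strong monotonicity, the output also satisfies $\|y'-y^\lambda\|\le\delta$. Therefore
$$d\le\|y'-w\|+\delta. \tag{4.2}$$

The next lemma uses the fact that a Taylor term of odd degree of a convex function is controlled by the neighbouring terms. This idea comes from [13, 14] for $p=3$, and is used in [21] for higher orders.

LEMMA 4.2. *There is $\theta_0\in(0,1]$, depending only on $s$, such that separable normalized problems with $\|\nabla^{p+1}f\|\le\theta_0$ near $x$ admit a corrector that uses only the derivatives of $f$ at $x$ up to order $p-1$. For $p=3$, one can take the Newton step*
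$$0\in F(x)+\nabla F(x)(x^+-x)+\partial\psi(x^+).$$

*Proof.* Put $\rho_1=\sqrt{C_1}$, so that $\|x-\bar x\|\le\rho_1$. Below, $\kappa=C(1/t+\theta_0t)$ with $t\ge1$. It can be made as small as needed by choosing first $t$ and then $\theta_0$.

Let $p=3$. By separability, $\nabla F(y)=H(y)+A$, where $H(y)\succeq I$ is symmetric and $A$ is constant and skew. Let $\|u\|\le2\rho_1$. Taylor's formula and $H(x\pm tu)\succeq0$ give $\pm H'(x)[u]\preceq H(x)/t+C\theta_0tI$. Consequently,
$$-\kappa H(x)\preceq H(x+u)-H(x)\preceq\kappa H(x).$$
Put $e=x-\bar x$, $e^+=x^+-\bar x$, $H=H(x)$ and $\bar H=\int_0^1H(x-\sigma e)\,d\sigma$. Monotonicity of $\partial\psi$ gives
$$\langle(H+A)e^+-(H-\bar H)e,\ e^+\rangle\le0.$$
Thus $\|e^+\|_H\le\kappa\|e\|_H$, where $\|e\|_H^2=\langle He,e\rangle$. For $\kappa\le1/2$ we have $\|e\|_H^2\le2Q(x,\bar x)\le2C_1$, and hence $\|e^+\|\le\rho_1$. It follows that $Q(x^+,\bar x)\le(1+\kappa)\|e^+\|_H^2\le3\kappa^2C_1$. This is at most $1$ for small $\kappa$.

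Now let $p$ be any odd integer with $p\ge3$. Write $\Phi_x(h)=\phi_1(h_1)+\phi_2(h_2)$. By separability, $f(x+h)$ equals $\phi_1(h_1)-\phi_2(h_2)$ plus known affine and bilinear terms. Fix $l\in\{1,2\}$ and $\|h_l\|\le\rho_1$. By Lemma 2.1, the Taylor coefficients of $\sigma\mapsto\phi_l(\sigma h_l)$ are bounded by $C(\phi_l(h_l)+\theta_0)$. This function is nonnegative at $\sigma=\pm t$ and $p$ is odd, so its coefficient $b$ of degree $p$ satisfies
$$|b|\,t^p\le C(\phi_l(h_l)+\theta_0)t^{p-1}+C\theta_0t^{p+1}.$$
The Taylor polynomial $P_l$ of $\phi_l$ of degree $p-1$ therefore satisfies
$$(1-\kappa)\phi_l-\kappa\le P_l\le(1+\kappa)\phi_l+\kappa\qquad\text{for }\|h_l\|\le\rho_1.$$
The lower bound is convex, so the closed convex envelope of $P_l$ on this ball obeys the same inequalities.

Replace each $\phi_l$ by this envelope. Let $h$ be a saddle point of the resulting problem, including the terms $\psi_l$, on the product of the two balls, and put $x^+=x+h$. Let $Z=\Phi_{\bar x}(x^+-\bar x)$. Use (2.1) and $-F(\bar x)\in\partial\psi(\bar x)$, and test the saddle inequality of the model at $\bar x-x$. This gives
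$$Z\le f(x_1^+,\bar x_2)-f(\bar x_1,x_2^+)+\psi(x^+)-\psi(\bar x)\le\kappa\big(\Phi_x(h)+\Phi_x(\bar x-x)+4\big).$$
By (2.3) and (2.6), $\Phi_x(\bar x-x)\le C_1$ and $\Phi_x(h)\le Q(x^+,x)\le C_0(Z+C_1+C\theta_0)$. Hence $Z\le C\kappa$ for small $\kappa$. Finally, (2.6) gives $Q(x^+,\bar x)\le C(\kappa+\theta_0)\le1$. □

LEMMA 4.3. *In Procedure 3.4, let $\Lambda\ge1$. Suppose that $\|\nabla^2\Phi\|+\|A\|\le CK$ and $\|\nabla^{p+1}\Phi\|\le C\Lambda$ near $0$, and that (3.3) has a solution $\bar y$ with $\|\bar y\|\le C$. Put $\Theta=\Phi+\chi$. For any $\tau\in(0,1)$ depending only on $s$, one can choose $\theta_2$ and $C_2$ so that the output satisfies*
$$\Theta(y)\ge\Theta(h)+\langle\pi,y-h\rangle-\tau(1+\|y\|^2)\qquad\text{for all }y. \tag{4.3}$$
*The number of oracle calls is at most $C\Lambda^{2/(3p+1)}\log(2+K+\Lambda)$.*

*Proof.* For $y\in\operatorname{dom}\Theta$, let
$$\Delta_k(y)=\Theta(h^k)-\Theta(y)+\langle Ay+\ell,h^k-y\rangle,$$
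with the convention $a_0\Delta_0(y)=0$. Use the gradient inequality for $\Phi$ at $h^{k+1}$, and Jensen's inequality followed by the subgradient inequality for $\chi$ at $\tilde z^k$. Since $A$ is skew, we obtain
$$a_{k+1}\Delta_{k+1}(y)-a_k\Delta_k(y)\le c_k\langle v^k,\tilde z^k-y\rangle.$$
As in [15, Lemma 2.3], twice the right side equals
$$\|z^k-y\|^2-\|z^{k+1}-y\|^2-\|\tilde z^k-z^k\|^2+\|c_kv^k+\tilde z^k-z^k\|^2.$$
Summation gives, for $k\le n$,
$$2a_k\Delta_k(y)+\|z^k-y\|^2+\sum_{i<k}\|\tilde z^i-z^i\|^2\le\|y\|^2+1. \tag{4.4}$$
For $k=n$ this implies (4.3), because $a_n=1/\tau$ and $\langle Ay,h-y\rangle=\langle Ah,h-y\rangle$.

It remains to justify and count the calls to Procedure 3.2. Since $\Delta_k(\bar y)\ge0$, inequality (4.4) bounds $z^k$, $\tilde z^k$ and $h^k$ by $C$. Let $d_k$ be the distance from $z^k$ to the exact solution of the $k$th subproblem. Inequality (4.4) is also valid if the last step uses this exact solution. Hence $d_k\le C_2$ before the step is performed, provided $C_2$ is large enough.

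The operator $T_k$ belongs to a separable problem whose derivative of order $p+1$ is bounded by $C\Lambda\alpha_k^p$ near $z^k$. We have
$$\alpha_k\le\frac C{k+1},\qquad c_k\le\frac{C(k+1)^{(3p-1)/2}}{\tau\Lambda}.$$
With $R_k=\theta_2(k+1)^{-1/2}$, the powers of $k+1$ cancel:
$$C\Lambda\alpha_k^p\,R_k^{p-1}c_k\le C\theta_2^{p-1}/\tau.$$
Choose $\theta_2\le1$ so that this is at most $\theta_0$. By (2.8), Lemmas 4.1 and 4.2 apply.

By (4.2) and (4.4), $\sum_kd_k^2\le C$. The Cauchy–Schwarz inequality gives $\sum_{k<n}(1+d_k/R_k)\le Cn$. Since $c_k\le1/\tau$, the logarithm in Lemma 4.1 is at most $C\log(2+K+\Lambda)$. □

We now show that a bounded number of separable problems suffices to correct a general one.

LEMMA 4.4. *There are $\theta,\eta,\tau\in(0,1]$ and an integer $m$, depending only on $s$, with the following property. If a normalized problem has derivative bounds $K,L,M$ near $x$ and $M\le\theta$, then Procedure 3.3 is a corrector. It makes at most $C(1+L)^{2/(3p+1)}\log(2+K+L)$ oracle calls.*

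*Proof.* Write $\Phi=\Phi_x$, $G=G_x$ and $\bar h=\bar x-x$. The function $\Phi$ is $1$-strongly convex, and both $\Phi(\bar h)$ and $\|\bar h\|^2$ are at most $C_1$. Fix $\omega\in(0,1/8]$ with $C_0(C_1+2)\omega\le1/2$, and let $m=\lceil1/(\eta\omega)\rceil$. We require $\tau\le1/(8+C_1)$ from the outset. The constants $C$ in Steps 1 and 2 do not depend on $\theta,\eta,\tau$.

Put $\Theta_0=\Phi$ and $\Theta_i=\Phi+i\eta\,\psi(x+\cdot)$ for $i\ge1$. Define
$$B_i(y)=\Theta_i(y)-\Theta_i(h^i)-\langle\pi^i,y-h^i\rangle,\qquad Q_i=Q(x+h^i,\bar x).$$
We prove by induction on $i\le m$ that
$$B_i(y)\ge-\tau(1+\|y\|^2)\ \text{ for all }y,\qquad B_i(\bar h)\le C_1+\eta\sum_{l<i}(\omega-Q_l). \tag{4.5}$$
This holds for $i=0$, since $B_0=\Phi$. Assume it for some $i<m$. In particular, $B_i(\bar h)\le C_1+2$.

*Step 1: bounds on $h^i$.* Let $J(y,h)=\Phi(y)+\Phi(h)-2\Phi(\frac{y+h}2)$. Strong convexity of $\Phi$, convexity of $\psi$ and (4.5) give
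$$\tfrac14\|y-h^i\|^2\le J(y,h^i)\le B_i(y)+2\tau\Big(1+\big\|\tfrac{y+h^i}2\big\|^2\Big). \tag{4.6}$$
Taking $y=\bar h$ and using $\tau\le1/8$, we get $\|h^i\|\le C$ and $J(\bar h,h^i)\le C$.

On a segment, a convex function differs from its chord by at most twice the difference at the midpoint. Apply Lemma 2.1 to this difference. For $\|y\|,\|h\|\le C$ and any fixed $t$ with $|t|\ge1$, it yields
$$\Phi(h+t(y-h))\le(1-t)\Phi(h)+t\Phi(y)+C|t|^{s+1}(J(y,h)+\theta). \tag{4.7}$$
Take $h=\bar h$, $y=h^i$ and $t=-1$. Since the left side is nonnegative, $\Phi(h^i)\le C$.

*Step 2: the error made by evaluating $G$ at $h^i$.* Put $\zeta=G(h^i)-G(\bar h)$. Let $y=h^i+u$ with $\|u\|\le1$, and let $t\ge1$. Add (4.7) for $t$ and $-t$, with $h=h^i$, and use $\Phi\ge0$:
$$\Phi(h^i+tu)\le C+Ct^{s+1}(J(y,h^i)+\theta).$$
By (2.5) and Step 1, a bound of the same form holds for $|\langle\zeta,h^i+tu\rangle|$, and $|\langle\zeta,h^i\rangle|\le C$. Hence
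$$|\langle\zeta,u\rangle|\le C/t+Ct^s(J(y,h^i)+\theta).$$
Choose $t$ with $C/t\le\omega/2$, and then $\eta\le1$ with $Ct^s\eta\le1$. By (4.6),
$$\eta|\langle\zeta,u\rangle|\le\eta\omega/2+B_i(y)+C\tau+\theta.$$
Choose $\tau$ and $\theta$ with $C\tau+\theta\le\eta\omega/2$. Then the function $W(u)=B_i(h^i+u)+\eta\langle\zeta,u\rangle$ is at least $-\eta\omega$ on the unit ball.

This bound extends to all $u$. Indeed, $W$ is $1$-strongly convex and $W(0)=0$. For $\|u\|=1$, it follows that $W(u)\ge2W(u/2)+1/4\ge0$. By convexity, $W\ge0$ outside the ball. Since $\langle\zeta,h^i-\bar h\rangle=Q_i$, we conclude that
$$B_i(y)+\eta\langle\zeta,y-\bar h\rangle\ge\eta(Q_i-\omega)\qquad\text{for all }y. \tag{4.8}$$

*Step 3: the next iterate.* For $y\in\operatorname{dom}\Theta_{i+1}$, put
$$\pi(y)=\pi^i-\eta\big(F(x)+A_xy+G(h^i)\big)=\pi^i-\eta\big(F(\bar x)+A_x(y-\bar h)+\zeta\big).$$
Using the skewness of $A_x$, the inclusion $-F(\bar x)\in\partial\psi(\bar x)$, and then (4.8), we obtain
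$$\begin{aligned}
\Theta_{i+1}(\bar h)-\Theta_{i+1}(y)-\langle\pi(y),\bar h-y\rangle
&\le B_i(\bar h)-B_i(y)-\eta\langle\zeta,y-\bar h\rangle\\
&\le B_i(\bar h)+\eta(\omega-Q_i).
\end{aligned} \tag{4.9}$$
The subproblem (3.3) is strongly monotone, and its solution $\bar y$ satisfies $\pi(\bar y)\in\partial\Theta_{i+1}(\bar y)$. At $y=\bar y$, the left side of (4.9) is at least $\frac12\|\bar y-\bar h\|^2$. Thus $\|\bar y\|\le C$, and Lemma 4.3 applies. It gives the first part of (4.5) for $i+1$. The second part follows from (4.9) at $y=h^{i+1}$, because $\pi^{i+1}=\pi(h^{i+1})$.

*Step 4: the output.* For $i=m$, (4.5) gives $B_m(\bar h)\ge-1$ and hence
$$\frac1m\sum_{i<m}Q_i\le\omega+\frac{C_1+1}{\eta m}\le(C_1+2)\omega.$$
By (2.3) and convexity, $\Phi_{\bar x}(x^+-\bar x)$ satisfies the same bound. Now (2.6) gives $Q(x^+,\bar x)\le1/2+C\theta$, which is at most $1$ for small $\theta$. The cost is that of $m$ calls to Procedure 3.4. □

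*Proof of Theorem 3.1.* We return to the notation of Algorithm 3.1 and use the potential of [7],
$$V_k=a_k\langle v^k,y^k\rangle+\tfrac12a_k^2\|v^k\|^2.$$
Relation (3.2) can be written as
$$y^{k+1}+c_kv^{k+1}=(1-\alpha_k)y^k+r^k. \tag{4.10}$$
Put $\xi=a_{k+1}v^{k+1}-a_kv^k$, so that $\alpha_k\xi=r^k-(y^{k+1}-w^k)$. Substituting (4.10), we get
$$\begin{aligned}
V_{k+1}-V_k+\frac{a_k}{\alpha_k}\langle v^{k+1}-v^k,y^{k+1}-y^k\rangle
&=\frac{\langle\xi,r^k\rangle}{\alpha_k}-\frac{\|\xi\|^2}2\\
&=\frac{\|r^k\|^2-\|y^{k+1}-w^k\|^2}{2\alpha_k^2}.
\end{aligned}$$
The last term on the left vanishes for $k=0$ and is nonnegative for $k\ge1$. Monotonicity also gives $2V_k\ge\|a_kv^k+x^*\|^2-1$. Therefore
$$\|a_kv^k+x^*\|^2+\sum_{i<k}\alpha_i^{-2}\|y^{i+1}-w^i\|^2\le2\qquad(k\le N). \tag{4.11}$$
As $a_N=3$, we obtain $\|v^N\|\le(1+\sqrt2)/3<1$.

We next check the hypotheses of the lemmas. By (4.10), nonexpansiveness of the resolvent and $\|r^k\|\le\alpha_k$,
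$$\|y^{k+1}-x^*\|\le(1-\alpha_k)\|y^k-x^*\|+2\alpha_k.$$
Hence $\|y^k-x^*\|\le2$ for all $k$. This estimate and (4.11) remain valid if the last step is solved exactly. Thus, before step $k$ is performed, $\|w^k\|\le5$, and the distance $d_k$ from $w^k$ to the exact solution is at most $\sqrt2$. We take $C_2\ge\sqrt2$.

Each procedure uses derivative bounds only near its starting point, and the procedures are nested to a fixed depth. A sufficiently large $\Gamma$ in (3.1) therefore covers all these uses.

Put $R_k=\theta_1(k+1)^{-3/2}$. Since $c_k\le C(k+1)^{3(s-1)/2}N^{-\beta}$, $M\le N^\beta$ and $s\ge p$,
$$MR_k^{s-1}c_k\le C\theta_1^{s-1},\qquad LR_k^{p-1}c_k\le CLN^{-(3p-1)/2}.$$
Choose $\theta_1\le1$ so that the first quantity is at most $\theta$. Then Lemmas 4.1 and 4.4 apply. Let $\mathcal L=\log(2+K+L+M)$. By (2.8) and $c_k\le3$, each correction costs at most
$$C\big(1+LN^{-(3p-1)/2}\big)^{2/(3p+1)}\mathcal L \tag{4.12}$$
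oracle calls.

Finally, $1/(k+1)\le\alpha_k\le\beta/(k+1)$. By (4.2) and (4.11), $\sum_k(k+1)^2d_k^2\le C$. The Cauchy–Schwarz inequality gives $\sum_{k<N}(1+d_k/R_k)\le CN$, so there are at most $CN\mathcal L$ corrections. Multiplying by (4.12), we obtain the total
$$C\big(N+(NL)^{2/(3p+1)}\big)\mathcal L^2.$$
Only derivatives up to order $p-1\le j$ were used. Undoing the scaling proves the theorem. □

## 5. Lower Bounds

Both parts of Theorem 3.2 use the standard resisting oracle argument; see [3]. The example for part (a) is essentially the one in [13].

### 5.1. CONVEX POLYNOMIALS

Put $n=k+1$. Let $u_1,\dots,u_n$ be orthonormal vectors in $\mathbb R^{2n}$, and let $u_{n+1}=0$. Define
$$d_i(x)=\langle u_i-u_{i+1},x\rangle,\qquad F(x)=\sum_{i=1}^n\phi_i(d(x))(u_i-u_{i+1})-u_1. \tag{5.1}$$
The linear map $x\mapsto d(x)$ is onto $\mathbb R^n$ and has norm at most $2$.

*Proof of Theorem 3.2(a).* Take $\phi_i(d)=d_i^p$. Then $F$ is the gradient of the convex polynomial
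$$f(x)=\frac1{p+1}\sum_id_i(x)^{p+1}-\langle u_1,x\rangle,$$
and $\|\nabla^{p+1}f\|$ is bounded in terms of $p$. The point in the span of the $u_i$ at which every $d_i$ equals $1$ is a minimizer. Its norm is at most $n^{3/2}$.

Regard the output as the $n$th query. When the query $x^l$ is made, choose $u_l$ orthogonal to $x^1,\dots,x^l$ and to $u_1,\dots,u_{l-1}$. Then $d_i(x^l)=0$ for every $i\ge l$. The corresponding terms of $f$ vanish at $x^l$ together with their derivatives up to order $p\ge j$. Hence the reply depends only on $u_1,\dots,u_l$, and the construction is consistent.

At the output we have $\phi_n=0$, so $\langle F(x^n),u_1+\dots+u_n\rangle=-1$. Thus
$$\|F(x^n)\|\ge n^{-1/2}. \tag{5.2}$$
Scaling the variable and the function in advance to meet the bounds $D$ and $L$ gives a residual of at least $cLD^pn^{-1/2-3p/2}$. □

### 5.2. MONOTONE CUBIC MAPS

*Proof of Theorem 3.2(b).* In (5.1), take $\phi_i(d)=d_iS_i$, where $S_i=\sum_{l\ge i}d_l^2$. For $z\in\mathbb R^n$,
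$$\langle\nabla\phi(d)z,z\rangle=\langle d,z\rangle^2+\sum_i(S_i+d_i^2)z_i^2\ge0,$$
so $F$ is monotone. Since $\|\phi(d)\|\le\|d\|^3$, polarization bounds $\|\nabla^3F\|$ by an absolute constant.

The equations $d_iS_i=1$ can be solved in the order $i=n,\dots,1$, with every $d_i>0$. The numbers $S_i$ decrease with $i$, so the $d_i$ increase. Hence $S_i\ge(n-i+1)d_i^2$, and $d_i\le(n-i+1)^{-1/3}$. The corresponding zero of $F$ in the span of the $u_i$ has coordinates at most $\frac32n^{2/3}$, and so has norm at most $\frac32n^{7/6}$.

Every monomial of $\phi$ that involves a variable among $d_l,\dots,d_n$ has degree at least two in those variables. The construction of Section 5.1 therefore applies to the oracle $(F,\nabla F)$, and it gives (5.2). After scaling, the residual is at least $cLD^3n^{-1/2-7/2}$. □

## 6. Concluding Remarks

For every oracle order $j\ge2$, convex–concave polynomials of fixed degree at least $p+1$ have the same deterministic, dimension-free complexity as convex polynomials, up to logarithms. Under (3.1), the same exponent is approached as the order of smoothness grows. Both facts come from Lemma 2.2: once the bilinear Taylor term is known, the remaining coupling is controlled by a convex function.

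The proof uses convexity and concavity of $f$ outside $\operatorname{dom}\psi$, so it does not cover functions that have these properties only on the feasible set. The method needs the bounds $D,K,L,M$, and its constants have not been optimized. For $j\ge4$ we bound only the number of oracle calls, and make no claim about the cost of the convex envelopes in Lemma 4.2.

We do not know whether the exponent (1.3) is optimal for finite $s>p$. In particular, it remains open whether some finite order of smoothness already yields the exponent $2/(3p+1)$.
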